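# The Optimal Data-Independent Prior for Neural Network Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Pointwise generalization bounds measure a trained network by the prior mass of an ellipsoid around its weights. The ellipsoid depends on the learned features, but the prior may not. Li and Xu (2026) pay for this restriction by covering a Grassmannian, which yields their Riemannian Dimension. We ask what the best possible prior pays. We answer this for every weight matrix and every Kronecker-factored metric, up to absolute constants and a doubly logarithmic term. The answer is a sum of two Gaussian evidences, one for each side of the layer, and the ambient dimensions do not appear in it. One explicit prior attains it at all instances simultaneously. No prior does better outside an exponentially small set of orientations, even if it is told all spectra and all relative angles. The formula identifies the true cost of the Grassmannian atlas and sharpens the Riemannian Dimension bound for deep networks. It also determines, instance by instance, the bit length of activation-aware weight compression and the sample complexity of learning a layer under pure differential privacy.

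## 1 Introduction

A useful generalization bound for an overparameterized network has to adapt to the weights that training returns. The framework of Li and Xu (2026) does so through the *pointwise dimension*, the log inverse prior mass of a small ball around the trained network. That ball is shaped by the learned features, while the prior must be fixed before any feature is learned. This paper determines what the restriction costs.

Consider a fully connected network with weights $W_l\in\mathbb R^{d_l\times d_{l-1}}$ and feature matrices $F_0=X$, $F_l=\sigma_l(W_lF_{l-1})$. A telescoping argument bounds the squared distance between nearby networks by
$$\sum_{l=1}^L\|(W_l'-W_l)G_l^{1/2}\|_F^2,$$
where $G_l$ is a multiple of $F_{l-1}F_{l-1}^\top$. Li and Xu construct a prior whose pointwise dimension in this metric is at most, apart from additive logarithms,
$$d_{\rm R}=\sum_{l=1}^L\Big(\underbrace{d_l\,d_{\rm eff}(G_l)}_{\text{local chart}}+\underbrace{d_{l-1}\,d_{\rm eff}(G_l)}_{\text{global atlas}}\Big).\tag{1.1}$$
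The first term describes the weights on the top eigenspace of $G_l$, and the second pays for guessing that eigenspace. This is an upper bound for one prior. Our question is the following.

> *What is the smallest pointwise dimension that a data-independent prior can give to a particular layer, and can one prior achieve it for all layers at once?*

We treat the more general metric $\|B^{1/2}(W'-W)G^{1/2}\|_F$, in which $B$ records the sensitivity of later layers. Put $Y=B^{1/2}WG^{1/2}$, and let $\mathcal L(Y;S,T)$ be the evidence cost of $Y$ under a Gaussian model with covariance $S\otimes T$ and unit noise, defined in (2.2). Informally, the optimal cost is
$$\underbrace{\inf_T\mathcal L(Y;B,T)}_{\text{output side}}\;+\;\underbrace{\inf_S\mathcal L(Y;S,G)}_{\text{input side}}.\tag{1.2}$$
Each term is what a Gaussian prior would pay if it could be tailored to the trained layer on the opposite side. Knowing neither side therefore costs only the sum of the two one-sided costs. An isotropic Gaussian prior can pay their product.

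**What is and is not claimed.** The lower bounds concern the layerwise ellipsoidal metric and priors that do not know the bases of the layer. They are not lower bounds on the generalization gap. They do not exclude gains from coordinate structure such as sparsity, or from function-space balls much larger than the ellipsoid. All constants are absolute, but we have not optimized them and make no numerical claims.

### 1.1 Organization and Contributions

Section 2 gives the main theorem, Section 3 evaluates it, and Section 4 draws consequences. Appendix A discusses related work, and Appendices B–D contain the proofs.

**An Instance-Optimal Prior.** A product of three Gaussian matrices, with a random inner dimension and random diagonal scalings, attains (1.2) everywhere. The matching lower bound holds for every prior and every instance. It rests on a comparison between Haar and Gaussian matrices that has no additive error.

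**The True Chart and Atlas Costs.** The two terms of (1.1) are upper bounds on one functional, applied to the two sides of a layer. The optimal chart cost depends on the spectrum of the pre-activations. The worst-case atlas cost is a rank times the spectral mass *below* the effective-rank threshold.

**Generalization, Compression, and Privacy.** The optimal prior gives a deep-network bound whose leading term is at most a constant multiple of (1.1) and can be polynomially smaller. For weight compression and private learning, the same quantity is both an upper and a lower bound.

## 2 The Optimal Pointwise Dimension

Throughout, $\|\cdot\|$ is the Frobenius or Euclidean norm. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

### 2.1 Layer Metrics and the Meaning of Optimality

A *layer instance* is a triple $\mathcal I=(W,B,G)$, where $W\in\mathbb R^{m\times d}$ and $B,G$ are nonzero positive semidefinite matrices of sizes $m$ and $d$. Write
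$$\|\Delta\|_{B,G}=\|B^{1/2}\Delta G^{1/2}\|,\qquad Y=B^{1/2}WG^{1/2}.$$
The metric of Li and Xu has $B=I$. General $B$ gives the Kronecker-factored metrics of Martens and Grosse (2015).

For a single instance, the best prior is the point mass at $W$. Optimality must therefore be measured against a competitor from whom something is hidden. We hide only the bases. A *random orientation* of $\mathcal I$ is
$$(OWO'^\top,\;OBO^\top,\;O'GO'^\top),$$
with $O,O'$ independent Haar orthogonal matrices. The competing prior may depend on $\mathcal I$, and so on all spectra and relative angles, but not on $O,O'$.

We first study the PAC-Bayes objective optimized over all posteriors. By the Gibbs variational formula, it equals
$$J_\pi(\mathcal I):=\min_\nu\Big\{2\,{\rm KL}(\nu\|\pi)+\mathbb E_\nu\|W'-W\|_{B,G}^2\Big\}=-2\log\int e^{-\frac12\|W'-W\|_{B,G}^2}\,d\pi(W').\tag{2.1}$$
Let $S\otimes T$ act on matrices by $M\mapsto SMT$, and define
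$$\mathcal L(Y;S,T)=\log\det(I+S\otimes T)+\big\langle Y,(I+S\otimes T)^{-1}Y\big\rangle.\tag{2.2}$$
Suppose $S=AA^\top$, $T=K^\top K$, and $Z$ has independent standard Gaussian entries. Gaussian integration and the ridge regression identity give
$$\begin{aligned}\mathcal L(Y;S,T)&=-2\log\mathbb E\,e^{-\frac12\|AZK-Y\|^2}\\&=\log\det(I+S\otimes T)+\min_M\big\{\|M\|^2+\|Y-AMK\|^2\big\}.\end{aligned}\tag{2.3}$$
In particular, the isotropic Gaussian prior of variance $s$ has $J_\pi=\mathcal L(Y;sB,G)$.

### 2.2 One Prior Is Optimal at Every Instance

**Definition 1 (Layer Cost).** Set $\mathcal E(\mathcal I)=\mathcal E_{\rm in}+\mathcal E_{\rm out}$, where
$$\mathcal E_{\rm in}=\inf_{S\succeq0}\mathcal L(Y;S,G),\qquad \mathcal E_{\rm out}=\inf_{T\succeq0}\mathcal L(Y;B,T).$$

**Definition 2 (Three-Factor Prior).** Call a random integer *geometric* if it equals $k\ge0$ with probability $2^{-k-1}$. Draw a geometric rank $\rho$. Then draw independently:

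- an integer $j$ with probability proportional to $(1+|j|)^{-2}$;
- diagonal $\rho\times\rho$ matrices $D_1,D_2$, whose entries are $2^e$ with independent geometric exponents $e$;
- standard Gaussian matrices $Z_1,Z_0,Z_2$ of sizes $m\times\rho$, $\rho\times\rho$, $\rho\times d$.

The prior $\pi_\star$ is the law of
$$W'=2^j\rho^{-1}Z_1D_1Z_0D_2Z_2,$$
with $W'=0$ when $\rho=0$. It depends only on $m$ and $d$.

**Theorem 1 (Optimal PAC-Bayes Objective).** Let $\mathcal I$ be any layer instance.

(a) If $m,d\ge2$, then every prior $\pi$ satisfies $\mathbb E\,e^{-J_\pi/2}\le e^{-\mathcal E(\mathcal I)/800}$, where the expectation is over a random orientation of $\mathcal I$.

(b) The three-factor prior satisfies
$$J_{\pi_\star}(\mathcal I)\lesssim\mathcal E(\mathcal I)+\log\big(2+|\log(\operatorname{tr}B\operatorname{tr}G)|\big).$$

We now pass to metric balls and several layers. A *network instance* $\mathcal I$ is a list of $L$ layer instances. Its ball is
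$$\mathbb B(\mathcal I,\varepsilon)=\Big\{W':\sum_l\|W_l'-W_l\|_{B_l,G_l}^2\le\varepsilon^2\Big\}.$$
Random orientations are independent across layers, and $\pi_\star$ denotes the product prior.

Let $\mathcal E(t)=\sum_l\mathcal E(W_l,B_l,tG_l)$. This amounts to replacing each $Y_l$ by $\sqrt t\,Y_l$ in Definition 1. Hence $\mathcal E(t)$ is an infimum of functions $a+bt$ with $a,b\ge0$. It is concave, and $\mathcal E(t)/t$ is nonincreasing. The choices $S=tB$, $T=tG$, $M=W$ in (2.3) show that it grows at most logarithmically.

**Definition 3 (Optimal Dimension).** Set
$$d_\star(\mathcal I,\varepsilon)=\inf\{t\varepsilon^2:\ t>0,\ \mathcal E(t)\le t\varepsilon^2\},$$
$$\Lambda(\mathcal I,\varepsilon)=\sum_{l=1}^L\log\Big(3+\log L+\Big|\log\frac{\operatorname{tr}B_l\operatorname{tr}G_l}{\varepsilon^2}\Big|\Big).$$

**Theorem 2 (Optimal Pointwise Dimension).** Let $\mathcal I$ be a network instance and $\varepsilon>0$.

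(a) Suppose all widths are at least $2$. For every prior $\pi$, including priors that couple the layers, the mass $\pi(\mathbb B(\cdot,\varepsilon/30))$ averaged over random orientations is at most $e^{-d_\star(\mathcal I,\varepsilon)/1440}$. Consequently,
$$\log\frac1{\pi(\mathbb B(\cdot,\varepsilon/30))}\ge c\,d_\star(\mathcal I,\varepsilon)$$
outside a set of orientations of probability $e^{-c\,d_\star(\mathcal I,\varepsilon)}$.

(b) There is an absolute constant $C_1$ such that
$$\log\frac1{\pi_\star(\mathbb B(\mathcal I,C_1\varepsilon))}\lesssim d_\star(\mathcal I,\varepsilon)+\Lambda(\mathcal I,\varepsilon).$$

**Theorem 2 is pointwise in both directions.** Neither bound takes a supremum over weights or spectra. Any rotation-invariant upper bound on this pointwise dimension, proved with any data-independent prior, is at least $c\,d_\star$ after a constant rescaling of the radius. This applies equally to bounds built from feature ranks, weight ranks, Schatten norms, or alignment between weights and features.

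### 2.3 Two Structural Lemmas

A random orientation turns each point in the support of a prior into a Haar-rotated matrix. The lower bound holds because such a matrix cannot approach a target much more often than a Gaussian matrix does.

**Lemma 1 (Haar–Gaussian Comparison).** Let $O$ be a Haar orthogonal matrix of size $d\ge2$. For all $A,Y\in\mathbb R^{m\times d}$ and $G\succeq0$,
$$-2\log\mathbb E\,e^{-\frac12\|AOG^{1/2}-Y\|^2}\ \ge\ \tfrac1{200}\,\mathcal L(Y;AA^\top/d,G).$$

The law of $O$ has no density on $\mathbb R^{d\times d}$, so this is not a comparison of densities. The absence of an additive error matters, because the right side can be far smaller than $d$.

For the upper bound, each infimum in Definition 1 uses information that the prior lacks. We let $Z_1$ find the column space, let $Z_2$ find the row space, and join them through $Z_0$. The next lemma shows that the join costs no more than either side, up to a constant. Write
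$$h_\rho(X)=\rho\log\det(I+XX^\top/\rho),\qquad h_0=0.$$

**Lemma 2 (Low-Rank Core).** Let $\ell=\mathcal L(Y;S,G)$. There are an integer $\rho\le\min(m,d)$ and a matrix $X$ of rank at most $\rho$ with
$$\|Y-X\|^2\le2\ell,\qquad \rho^2\le6\ell,\qquad h_\rho(X)\le3\ell.$$

## 3 Local Charts and Global Atlas Revisited

### 3.1 Spectral Form of the Two Costs

Let $\phi_G(s)=\log\det(I+sG)$ and $\psi_G(\sigma)=\inf_{s>0}\{\sigma^2/s+\phi_G(s)\}$. Let $g(u)=u$ for $u\le1$ and $g(u)=1+\log u$ for $u\ge1$.

**Proposition 1 (Spectral Formulas).**

(a) With $\sigma_k(X)$ denoting singular values,
$$\mathcal E_{\rm in}=\inf_X\Big\{\|(B^{1/2}W-X)G^{1/2}\|^2+\sum_k\psi_G(\sigma_k(X))\Big\}.$$
The same formula, applied to $(W^\top,G,B)$, gives $\mathcal E_{\rm out}$.

(b) If $B=I$, then $\mathcal E_{\rm out}=m\sum_kg\big(\lambda_k(WGW^\top)/m\big)$.

(c) Let every $B_l=I$. Suppose $s>0$ and matrices $X_l$ satisfy
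$$\sum_l\big(\|(W_l-X_l)G_l^{1/2}\|^2+\|X_l\|^2/s\big)\le\varepsilon^2/4.$$
If $Q_l$ projects onto the row space of $X_l$, then
$$d_\star(\mathcal I,\varepsilon)\le2\sum_l\Big(\operatorname{rank}(X_l)\,\phi_{G_l}(s)+d_l\log\det(I+sQ_lG_lQ_l)\Big).$$

**The chart is governed by pre-activations.** By (b), the output width multiplies a function of $WGW^\top$. Features that the layer ignores cost nothing on this side.

The width itself cannot be removed while $B=I$. If $\|Y\|>\varepsilon$, subadditivity of $g$ gives $\mathcal E(m/\varepsilon^2)>m$, so $d_\star\ge m$. A width-free bound of this type must replace the scalar Lipschitz constant by an anisotropic $B$.

**The atlas is governed by a nuclear-type norm.** Since $\psi_G(\sigma)\le2\sigma\sqrt{\operatorname{tr}G}$, part (a) gives, for one layer,
$$d_\star(\mathcal I,\varepsilon)\le\frac4{\varepsilon^2}\Big(\|B^{1/2}W\|_*\sqrt{\operatorname{tr}G}+\|WG^{1/2}\|_*\sqrt{\operatorname{tr}B}\Big)^2.$$
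No ambient dimension appears.

### 3.2 The Worst-Case Price of the Atlas

The Riemannian Dimension uses $W$ only through its norm, once the metric is fixed. We now find the best bound of that form. Given $G,R,\varepsilon$, put
$$\mu_k=\frac{R^2\lambda_k(G)}{\varepsilon^2},\qquad r=\#\{k:\mu_k\ge1\},\qquad d_{\rm eff}=\frac12\sum_{k\le r}\log(4\mu_k),\qquad \tau=\sum_{k>r}\mu_k.\tag{3.1}$$
Up to normalization of $\varepsilon$, the quantities $r$ and $d_{\rm eff}$ are those of Li and Xu.

**Theorem 3 (Minimax Dimension of a Layer).** Let $B=I$ and
$$N=m\,d_{\rm eff}+\min(m,r)\,\tau.$$
Every $W$ with $\|W\|\le R$ has $d_\star(\mathcal I,2\varepsilon)\le8N$. Some $W$ with $\|W\|\le R$ has $d_\star(\mathcal I,\varepsilon/2)\ge N/10$.

The chart term of (1.1) is therefore sharp in the worst case, while the atlas term $d\,d_{\rm eff}$ should be replaced by $\min(m,r)\tau$. The discarded eigenvalues determine this price. They measure how much noise is picked up by a direction that has not been aligned with the eigenspace. Under exact low rank or geometric spectral decay, $\tau$ is bounded independently of $d$.

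Requiring also that $\|W'-W\|\lesssim R$ amounts, up to constants, to adding a small multiple of $\varepsilon^2I/R^2$ to $G$. Then $\tau$ has order $d-r$. The input width in the atlas cost thus comes from keeping the approximating weights bounded.

### 3.3 Comparison with Riemannian, Rank, and Gaussian Bounds

Take $m=k$, $d=k^2$, $B=I$ and $W=e_1e_1^\top$. Let $G$ project onto the first $k$ coordinates, and fix a radius $\varepsilon\le1/2$.

| Complexity | Order in $k$ |
|---|---|
| Riemannian Dimension (1.1) | $k^3$ |
| Parameter count of a rank-one matrix | $k^2$ |
| Pointwise dimension under any isotropic Gaussian prior | at least $k^2$ |
| Pointwise dimension under $\pi_\star$ | at most $k$ |

For the last row, Proposition 1(b) applies on both sides and gives $\mathcal E(t)=2k\,g(t/k)$. For the Gaussian row, take $t=k^2$ and $u=ts$. Then
$$\mathcal L(\sqrt tY;uI,G)=k^2\Big(\log(1+u)+\frac1{1+u}\Big)\ge k^2.$$
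By (2.3) and Markov's inequality, the ball has mass at most $e^{-3k^2/8}$.

## 4 Generalization Bounds and Implications

### 4.1 Generalization Bound for Deep Networks

Assume the activations are $1$-Lipschitz. Assume the loss takes values in $[0,1]$ and is $\beta$-Lipschitz in the network output. Let
$$\Sigma_l=(\mathbb P_n+\mathbb P)\big[f_l(W,x)f_l(W,x)^\top\big]$$
be the mixed empirical-population feature moment, assumed finite.

Given $W$ and $R>0$, let $M_l$ bound the Lipschitz constant of layers $l+1,\dots,L$ for all $W'$ with $\|W'-W\|\le R$. One valid choice is $\prod_{i>l}(\|W_i\|_{\rm op}+R)$. Define the instance $\mathcal I_\varepsilon$ by
$$B_l=I,\qquad G_l=\Gamma_l+(\varepsilon/R)^2I,\qquad \Gamma_l=\beta^2LM_l^2\,\Sigma_{l-1}.$$

**Corollary 1 (Generalization with the Optimal Dimension).** With probability at least $1-\delta$, simultaneously for all $W$ and all such $R,M_l$, the generalization gap is at most
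$$C\inf_{0\le a\le\sqrt2}\Big\{a+\frac1{\sqrt n}\int_a^{\sqrt2}\sqrt{(d_\star+\Lambda)(\mathcal I_\varepsilon,\varepsilon/C_1)}\,d\varepsilon\Big\}+C\sqrt{\frac{\log(2\log(2n)/\delta)}n}.$$
If $R\ge3C_1\|W\|$, the dimension $d_\star=d_\star(\mathcal I_\varepsilon,\varepsilon/C_1)$ obeys both of the following bounds.

(a) With $r_l$ and $d_{\rm eff}(\Gamma_l)$ defined by (3.1) for $\Gamma_l$,
$$d_\star\lesssim\sum_l\big(d_l\,d_{\rm eff}(\Gamma_l)+d_{l-1}\min(d_l,r_l)\big).$$

(b) If integers $\rho_l$ satisfy $\sum_l\sum_{k>\rho_l}\lambda_k(W_l\Gamma_lW_l^\top)\le\varepsilon^2/(8C_1^2)$, then
$$d_\star\lesssim\sum_l\rho_l(d_l+d_{l-1})\log\big(2+R^2\|\Gamma_l\|_{\rm op}/\varepsilon^2\big).$$

Since $d_{\rm eff}(\Gamma_l)\ge r_l\log2$, part (a) recovers the leading term of Theorem 5 of Li and Xu for the same transfer constants. Part (b) detects learning that (1.1) misses. For example, a rank-$k$ first layer on whitened inputs contributes order $k(d_0+d_1)$, up to the logarithm. Its contribution to (1.1) at small scales is at least of order $d_0(d_0+d_1)$. Like their theorem, the corollary uses population feature moments.

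### 4.2 Weight Compression and Private Learning

In activation-aware compression, the encoder knows the weights and the metric, while the decoder has only a fixed codebook. In private learning, the metric is itself sensitive information. The optimal dimension characterizes both problems.

For the second problem, a learner receives $n$ independent triples $(z,x,z^\top Wx)$, where $z\sim N(0,B)$ and $x\sim N(0,G)$ are independent. The prediction risk of $W'$ is $\|W'-W\|_{B,G}^2$. The learner is *$\alpha$-private* if replacing one triple changes the probability of every output event by a factor of at most $e^\alpha$.

**Theorem 4 (Bits and Private Samples).** Let all widths be at least $2$, and evaluate $d_\star$ and $\Lambda$ at $(\mathcal I,\varepsilon)$.

(a) For each architecture with $p$ weights, one prefix code represents every instance to accuracy $C\varepsilon$ using $C(d_\star+\Lambda+\log p)$ bits. Every prefix code needs $c\,d_\star$ bits for accuracy $\varepsilon/30$, outside a set of orientations of probability $e^{-cd_\star}$.

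(b) Let $L=1$ and $0<\alpha\le1$. One $\alpha$-private learner, depending only on $m,d,\alpha,\varepsilon$, reaches accuracy $C\varepsilon$ with probability at least $0.9$ whenever $n\ge C(d_\star+\Lambda)/\alpha$. Any $\alpha$-private learner that reaches accuracy $\varepsilon/30$ with probability at least $1/2$ on a random orientation needs $n\ge(c\,d_\star-\log2)/\alpha$.

## 5 Conclusion

For Kronecker-factored layer metrics, the choice of a data-independent prior has an instance-optimal solution. Its cost is the sum of two one-sided Gaussian evidences, and a three-factor Gaussian product attains it. Further gains beyond constants and the term $\Lambda$ must come from a better metric or from preferred coordinates. Three questions remain open: the sharp constants, the analogue for sums of Kronecker products, and finite-scale sensitivity matrices $B_l$ of small trace for nonlinear networks.

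## Appendix A. Related Works

**Compression and PAC-Bayes Bounds.** The closest work is Li and Xu (2026), which supplies the ellipsoidal metric, the chart–atlas decomposition, and the chaining theorem used in Corollary 1. Their Grassmannian estimate extends the isotropic theory of Szarek (1998). Their tightness results concern general loss classes and do not bound the atlas cost from below.

Gaussian weight priors were used by Dziugaite and Roy (2017) and Neyshabur et al. (2018). Other bounds exploit noise stability (Arora et al., 2018), weight and feature spectra (Suzuki et al., 2020), or Schatten norms (Ledent et al., 2025). These give upper bounds for particular constructions. Truncating pre-activations, as in Corollary 1(b), is an established compression method (Chen et al., 2021).

**Universal Quantization.** The correspondence between ball masses and lossy code lengths is classical (Kontoyiannis and Zhang, 2002). For Gaussian weights, Harbuzova et al. (2026) show that one codebook comes within $0.11$ bit per weight of the covariance-adapted rate. Their constant is far more precise than ours, but its additive total has order $md$. Theorem 4(a) covers arbitrary weights and two-sided metrics, and remains informative far below one bit per weight.

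**Gaussian and Low-Rank Priors.** Identity (2.3) is a finite-dimensional counterpart of the concentration function of van der Vaart and van Zanten (2008). Optimizing the evidence over one covariance factor is an empirical Bayes device, and Wipf (2012) studies the resulting spectral penalties. Gaussian factor priors with random scales are standard; see Alquier (2013). Our notion of optimality follows the competitive viewpoint of Orlitsky and Suresh (2015), with rotations in place of permutations.

**Random Matrices and Privacy.** Haar and Gaussian matrices have been compared through small submatrices (Diaconis et al., 1992) and convex functionals (Tropp, 2012). Lemma 1 concerns a nonconvex small-ball functional of the whole matrix. The join in Appendix C resembles pseudoskeleton approximation (Goreinov et al., 1997). The reduction between priors and pure privacy is due to Beimel et al. (2013) and uses the exponential mechanism of McSherry and Talwar (2007). Our contribution there is the evaluation of the optimal prior.

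## Appendix B. Proofs of the Lower Bounds

### B.1 Anti-Concentration on a Sphere

**Lemma 3 (Sphere Estimate).** Let $\theta$ be uniform on the unit sphere of $\mathbb R^k$, $k\ge2$. For every linear map $K$ and vector $y$,
$$\mathbb E\,e^{-\frac12\|K\theta-y\|^2}\le\det(I+K^\top K/k)^{-1/128}.$$

**Proof.** Put $H=K^\top K/k$ and $\Delta=\log\det(I+H)$. Let $\theta'$ be an independent copy of $\theta$. Then
$$\|K\theta-y\|^2+\|K\theta'-y\|^2\ge\tfrac12\|K(\theta-\theta')\|^2.$$
By rotation invariance, $\theta-\theta'=\sqrt{2\xi}\,\omega$, where $\xi=1-\langle\theta,\theta'\rangle$ and $\omega$ is uniform and independent of $\xi$. The square of the desired expectation is therefore at most
$$\mathbb E\,e^{-\frac12\xi k\,\omega^\top H\omega}\le\mathbb E\det(I+\xi H)^{-1/2}.$$
The last step is Jensen's inequality applied to the squared length of a standard Gaussian vector, whose mean is $k$.

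Set $u=e^{-\Delta/(2k)}/8$. A cap of angular radius $\varphi\le\pi/2$ has measure at most $\sin^{k-1}\varphi$, because its convex hull lies in a ball of radius $\sin\varphi$. Hence
$$\Pr(\xi\le u)\le(2u)^{(k-1)/2}\le\tfrac12e^{-\Delta/8}.$$
For $\xi>u$, concavity and $I+8uH\succeq8u(I+H)$ give
$$\log\det(I+\xi H)\ge\tfrac18\log\det(I+8uH)\ge\Delta/16.$$
With $w=e^{-\Delta/32}$, we obtain
$$\mathbb E\det(I+\xi H)^{-1/2}\le w+\tfrac12w^4(1-w)\le w\,e^{(1-w)/2}\le w^{1/2}.$$
Taking square roots finishes the proof. $\square$

### B.2 Proof of Lemma 1

Call the left side $J$, and put $S=AA^\top/d$. We bound the two terms of $\mathcal L(Y;S,G)$ separately.

**Step 1: The Quadratic Term.** We first show that
$$\mathbb E\,e^{\langle\Theta,O\rangle}\le e^{2\|\Theta\|^2/d}\quad\text{for every }\Theta.\tag{B.1}$$
By invariance, take $\Theta$ diagonal. Split the rows of $O$ into two groups of size at most $\lceil d/2\rceil$, and reveal the rows of one group in order. Each is conditionally uniform on the unit sphere of a subspace of dimension $k\ge d/2$. A coordinate of such a vector has moment generating function at most $e^{v^2/(2k)}$ at $v$. Summing over that group,
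$$\mathbb E\exp\Big(2\sum_i\Theta_{ii}O_{ii}\Big)\le\exp\Big(4\sum_i\Theta_{ii}^2/d\Big).$$
Cauchy–Schwarz across the two groups proves (B.1).

Let $\nu$ be the Gibbs law of $O$, so that
$$J=2\,{\rm KL}(\nu\|{\rm Haar})+\mathbb E_\nu\|AOG^{1/2}-Y\|^2.$$
Put $\bar O=\mathbb E_\nu O$. The variational formula and (B.1), with $\Theta=d\bar O/4$, give $d\|\bar O\|^2\le8\,{\rm KL}(\nu\|{\rm Haar})$. Now use (2.3) with left factor $A/\sqrt d$ and $M=\sqrt d\,\bar O$. By Jensen's inequality,
$$\langle Y,(I+S\otimes G)^{-1}Y\rangle\le d\|\bar O\|^2+\|A\bar OG^{1/2}-Y\|^2\le4J.$$

**Step 2: The Determinant.** After orthogonal changes of basis, $A$ and $G$ are diagonal, with nonincreasing entries $a_i$ and $\lambda_j$. Put $s_i=a_i^2/d$, padded with zeros up to $i=d$.

Reveal the rows of $O$ in order. For $i<d$, row $i$ is conditionally uniform on the unit sphere of a subspace of dimension $d-i+1\ge2$. By interlacing, the compression of $G$ to this subspace has eigenvalues at least $\lambda_i,\dots,\lambda_d$. The squared norm in the exponent is a sum over rows, so successive applications of Lemma 3 give
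$$\sum_{i<d}\sum_{j\ge i}\log(1+s_i\lambda_j)\le64J.$$
Revealing columns instead gives
$$\sum_{j<d}\sum_{i\ge j}\log(1+s_i\lambda_j)\le64J.$$
Only the pair $(d,d)$ is missed, and its term is at most that of $(1,1)$. Thus $\log\det(I+S\otimes G)\le192J$. Together with Step 1, this gives $\mathcal L\le196J$. $\square$

### B.3 Proofs of Theorems 1(a) and 2(a)

Fix $W'$. Its distance to the center of the rotated instance is
$$\|B^{1/2}O^\top W'O'G^{1/2}-Y\|.$$
Condition on $O$ and apply Lemma 1 to $O'$. The average of $e^{-\text{distance}^2/2}$ is at most $e^{-\mathcal E_{\rm in}/400}$. Conditioning on $O'$ and transposing gives the bound $e^{-\mathcal E_{\rm out}/400}$. The smaller of the two is at most $e^{-\mathcal E/800}$. Integrating over $W'\sim\pi$ proves Theorem 1(a).

For a network instance and fixed $W'$, these bounds multiply across the independent orientations. If $d_\star=0$ there is nothing to prove. Otherwise take $t=d_\star/\varepsilon^2$, so that $\mathcal E(t)=d_\star$ by continuity. Writing $\varrho$ for the network distance,
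$$\mathbf 1\{\varrho\le\varepsilon/30\}\le e^{d_\star/1800}\,e^{-t\varrho^2/2}.$$
The average ball mass is thus at most $e^{d_\star/1800-d_\star/800}=e^{-d_\star/1440}$. Markov's inequality gives the remaining assertion. $\square$

## Appendix C. Proofs of the Upper Bounds

We use the inequality
$$h_\rho(X+\Delta)\le2h_\rho(X)+2\|\Delta\|^2.\tag{C.1}$$
It follows from $(X+\Delta)(X+\Delta)^\top\preceq2XX^\top+2\Delta\Delta^\top$ and from $\log\det(I+P+Q)\le\log\det(I+P)+\operatorname{tr}Q$ for $P,Q\succeq0$.

### C.1 Proof of Lemma 2

Work in eigenbases of $S$ and $G$, with nonincreasing eigenvalues $s_i$ and $\lambda_j$. Let $M$ attain the minimum in (2.3), so that
$$\sum_{i,j}\log(1+s_i\lambda_j)+\|M\|^2+\|Y-S^{1/2}MG^{1/2}\|^2=\ell.$$
Let $q$ be the largest index $k\le\min(m,d)$ with $s_k\lambda_k\ge1$, or $0$ if there is none. The terms with $i,j\le q$ give
$$q^2\log2\le\ell,\qquad q\sum_{k\le q}\log(s_k\lambda_k)=\sum_{i,j\le q}\log(s_i\lambda_j)\le\ell.\tag{C.2}$$

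Obtain $M'$ from $M$ by zeroing the entries with both indices above $q$. Put $X=S^{1/2}M'G^{1/2}$ and $\rho=\min(2q,m,d)$. The matrix $X$ is supported on the union of $q$ rows and $q$ columns, so its rank is at most $\rho$. Also $\rho^2\le6\ell$ by (C.2). Every deleted entry has $s_i\lambda_j<1$, whence
$$\|Y-X\|^2\le\big(\|Y-S^{1/2}MG^{1/2}\|+\|M\|\big)^2\le2\ell.$$

Suppose $\rho\ge1$. Horn's product inequality says that the singular values of $X$ are weakly log-majorized by the numbers $\sqrt{s_k\lambda_k}\,\sigma_k(M')$ (Horn and Johnson, 1991, §3.3). The function $v\mapsto\log(1+e^{2v}/\rho)$ is convex and increasing. Using $1+ab\le\max(1,a)(1+b)$ and (C.2),
$$h_\rho(X)\le\rho\sum_k\log\Big(1+\frac{s_k\lambda_k\sigma_k(M')^2}\rho\Big)\le\rho\sum_{k\le q}\log(s_k\lambda_k)+\|M'\|^2\le3\ell.\qquad\square$$

### C.2 Proof of Theorem 1(b)

Put $E=\mathcal E(\mathcal I)+1$, and choose $S,T$ with $\mathcal L(Y;S,G)\le E$ and $\mathcal L(Y;B,T)\le E$. We construct a posterior on the latent variables of Definition 2. By data processing, its objective bounds $J_{\pi_\star}$ from above.

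**Step 1: The Rank.** Take $\rho$ and $X$ from Lemma 2. If $\rho=0$, then $\|Y\|^2\le2E$, and the atom of $\pi_\star$ at zero gives $J_{\pi_\star}\le2\log2+2E$. Assume now that $\rho\ge1$. By (C.1),
$$\rho^2+h_\rho(Y)\lesssim E.\tag{C.3}$$

**Step 2: The Two Outer Factors.** Let $P$ project onto the column space of $X$. The eigenvalues of $PSP$ are at most those of $S$. Using the left factor $PS^{1/2}$ in (2.3) therefore gives
$$\mathcal L(Y;PSP,G)\le\mathcal L(Y;S,G)+\|Y-PY\|^2\le3E.$$
Write $PSP=U_2\operatorname{diag}(s_1',\dots,s_\rho')U_2^\top$, where $U_2\in\mathbb R^{m\times\rho}$ has orthonormal columns.

Choose an integer $j_2$ with $4^{j_2}\operatorname{tr}G\in(1/4,1]$. Let $e_k\ge0$ be the least integer with $\hat s_k:=4^{j_2+e_k}\ge s_k'$. Then $\hat s_k\le\max(4s_k',1/\operatorname{tr}G)$, so
$$\sum_k\phi_G(\hat s_k)\le\rho+4\sum_k\phi_G(s_k')\lesssim E.$$
Moreover, $4^{e_k-1}<\hat s_k\operatorname{tr}G\le\det(I+\hat s_kG)$. Hence $\sum_ke_k\lesssim E$.

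Set $D_2=\operatorname{diag}(2^{e_k})$ and $A_2=2^{j_2}D_2Z_2G^{1/2}$. Under the prior, $U_2A_2$ is Gaussian with covariance $\hat S\otimes G$, where
$$\hat S=U_2\operatorname{diag}(\hat s_k)U_2^\top\succeq PSP.$$
Enlarging the covariance decreases the quadratic term of (2.2), so $\mathcal L(Y;\hat S,G)\lesssim E$. By (2.3) and the variational formula, there is a law $\nu_2$ for $Z_2$ with
$$2\,{\rm KL}(\nu_2\|{\rm Gaussian})+\mathbb E_{\nu_2}\eta_2^2\lesssim E,\qquad \eta_2:=\|U_2A_2-Y\|.\tag{C.4}$$

Apply the transposed construction to $T$, $B$ and the row space of $X$. It gives $j_1$, $D_1$, a matrix $U_1\in\mathbb R^{d\times\rho}$ with orthonormal columns, and a law $\nu_1$ for $Z_1$. With $A_1=2^{j_1}B^{1/2}Z_1D_1$,
$$2\,{\rm KL}(\nu_1\|{\rm Gaussian})+\mathbb E_{\nu_1}\eta_1^2\lesssim E,\qquad \eta_1:=\|A_1U_1^\top-Y\|.\tag{C.5}$$

**Step 3: The Core.** Fix $j=j_1+j_2$, and draw $Z_1\sim\nu_1$ and $Z_2\sim\nu_2$ independently. Then $B^{1/2}W'G^{1/2}=A_1Z_0A_2/\rho$. Give $Z_0$ its conditional Gibbs law. By (2.3), its conditional objective is
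$$\mathcal L(Y;A_1A_1^\top/\rho,\;A_2^\top A_2/\rho).$$

Both factors have rank at most $\rho$. Since $1+ab\le(1+a)(1+b)$, the determinant term is at most
$$h_\rho(A_1)+h_\rho(A_2)=h_\rho(A_1U_1^\top)+h_\rho(U_2A_2)\le4h_\rho(Y)+2\eta_1^2+2\eta_2^2.$$

For the quadratic term, let $\Pi$ project onto the right singular vectors of $A_2$ with singular value at least $\sqrt\rho$. The pseudoinverse $(A_2\Pi)^+$ satisfies
$$(A_2\Pi)^+A_2=\Pi,\qquad \|(A_2\Pi)^+\|\le1,$$
and $\|A_2(I-\Pi)\|\le\rho$. Take $M=\rho\,U_1^\top(A_2\Pi)^+$ in (2.3). Then $\|M\|\le\rho$ and $A_1MA_2/\rho=A_1U_1^\top\Pi$. Finally,
$$\|Y-A_1U_1^\top\Pi\|\le\eta_1+\|Y(I-\Pi)\|\le\eta_1+\eta_2+\rho.$$
By (C.3)–(C.5), the expected conditional objective is at most $CE$.

**Step 4: The Discrete Choices.** The negative log prior probability of $(j,\rho,D_1,D_2)$ is at most $CE+2\log(1+|j|)$. We also have $|j|\le2+|\log(\operatorname{tr}B\operatorname{tr}G)|$. The chain rule for relative entropy adds this cost to those of Steps 2 and 3, which proves the claim. $\square$

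### C.3 Proof of Theorem 2(b)

Put $x=d_\star+\Lambda\ge L$ and $t=x/\varepsilon^2$. Since $x>d_\star$, we have $\mathcal E(t)\le x$. Writing $\log x=\log L+\log(x/L)$ gives
$$\sum_l\log\big(2+|\log(t\operatorname{tr}B_l\operatorname{tr}G_l)|\big)\le\Lambda+L\log\big(1+\log(x/L)\big)\le2x.$$
Apply Theorem 1(b) to each $(W_l,B_l,tG_l)$ and multiply over layers. For an absolute constant $C_2$,
$$e^{-C_2x/2}\le\int e^{-t\varrho^2/2}\,d\pi_\star\le\pi_\star(\mathbb B(\mathcal I,C_1\varepsilon))+e^{-C_1^2x/2}.$$
With $C_1^2=C_2+2$, the ball has mass at least $\frac12e^{-C_2x/2}$. $\square$

## Appendix D. Proofs for Sections 3 and 4

### D.1 Proof of Proposition 1

(a) By continuity, restrict to $S\succ0$. Substituting $X=S^{1/2}M$ in (2.3) gives
$$\mathcal L(Y;S,G)=\sum_k\phi_G(s_k)+\min_X\big\{\operatorname{tr}(S^{-1}XX^\top)+\|Y-XG^{1/2}\|^2\big\}.$$
The trace is at least $\sum_k\sigma_k(X)^2/s_k$, with equality when the ordered eigenvectors agree. Minimize over each $s_k$.

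(b) Here $\mathcal L(Y;I,T)=m\log\det(I+T)+\operatorname{tr}((I+T)^{-1}Y^\top Y)$. The same trace inequality reduces the problem to
$$\min_{v\ge0}\Big\{m\log(1+v)+\frac{y^2}{1+v}\Big\}=m\,g(y^2/m).$$

(c) Drop the layer index, and let $P$ project onto the column space of $X$. In (2.3), use the factors $(\sqrt sP,\,G^{1/2})$ for the input cost and $(I,\,\sqrt s\,QG^{1/2})$ for the output cost. In both cases take $M=\sqrt{t/s}\,X$. Summing over layers gives $\mathcal E(t)\le t\varepsilon^2/2+N'$, where $2N'$ is the claimed bound. Thus $\mathcal E(t)\le t\varepsilon^2$ whenever $t\varepsilon^2\ge2N'$. $\square$

### D.2 Proof of Theorem 3

Rescale so that $R=\varepsilon=1$, and put $q=\min(m,r)$. Let $v_k$ be the eigenvectors of $G$. We use
$$d_{\rm eff}\le\sum_{k\le r}\log(1+\mu_k)\le2d_{\rm eff},\qquad \tau\log2\le\sum_{k>r}\log(1+\mu_k)\le\tau.$$

**Upper Bound.** Apply Proposition 1(c) at radius $2$, with $s=1$ and $X=W\sum_{k\le r}v_kv_k^\top$. This gives
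$$d_\star(\mathcal I,2)\le2\big(q(2d_{\rm eff}+\tau)+2m\,d_{\rm eff}\big)\le8N.$$

**Lower Bound.** We may assume $r\ge1$. Take $W=q^{-1/2}\sum_{j\le q}e_jv_j^\top$. For $S$ with eigenpairs $(s_i,u_i)$, put $w_i=\sum_{j\le q}\langle u_i,e_j\rangle^2$. Then $w_i\le1$ and $\sum_iw_i=q$. Since $\mu_j\ge1$ for $j\le q$,
$$\mathcal L(\sqrt tY;S,G)\ge\sum_i\Big(\phi_G(s_i)+\frac{t\,w_i}{q(1+s_i)}\Big)\ge\min\{q\,\phi_G(1),\,t/2\}.$$
The last step treats $s_i\ge1$ and $s_i<1$ separately. At $t=q\phi_G(1)$ we obtain $\mathcal E(t)>t/4$. Hence
$$4d_\star(\mathcal I,1/2)\ge q\,\phi_G(1)\ge q(d_{\rm eff}+\tau\log2).$$

If $q=m$, this suffices. If $q=r$, take also $t=m\,d_{\rm eff}\ge mr\log2$. Proposition 1(b) and $g(u)\ge\log(1+u)$ give
$$\mathcal E(t)\ge m\sum_{j\le r}\log\Big(1+\frac{t\mu_j}{mr}\Big)\ge t\log2>t/4.$$
Thus $4d_\star(\mathcal I,1/2)\ge m\,d_{\rm eff}$. In either case,
$$N\le4(1+1/\log2)\,d_\star(\mathcal I,1/2)\le10\,d_\star(\mathcal I,1/2).\qquad\square$$

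### D.3 Proof of Corollary 1

We use Theorem 2 of Li and Xu (2026). For a loss in $[0,1]$ and any sample-independent prior $\pi$, it gives the bound displayed in Corollary 1 with $d_\star+\Lambda$ replaced by $\log(1/\pi(\mathcal B_\varepsilon))$. Here $\mathcal B_\varepsilon$ consists of the networks whose loss is within $\varepsilon$ of the loss of $W$ in $L_2(\mathbb P_n+\mathbb P)$.

If $W'\in\mathbb B(\mathcal I_\varepsilon,\varepsilon)$, the ridge in $G_l$ forces $\|W'-W\|\le R$. Replacing one layer at a time then gives
$$\|f_L(W',x)-f_L(W,x)\|\le\sum_lM_l\|(W_l'-W_l)f_{l-1}(W,x)\|.$$
Cauchy–Schwarz and the Lipschitz property of the loss imply $W'\in\mathcal B_\varepsilon$. Theorem 2(b) now proves the main inequality.

For the two estimates, use Proposition 1(c) at radius $\varepsilon/C_1$ with $s=R^2/\varepsilon^2$.

For (a), let $X_l$ be $W_l$ restricted to the top $r_l$ eigenvectors of $\Gamma_l$. The sum in the hypothesis is at most $2\varepsilon^2\|W\|^2/R^2\le\varepsilon^2/(4C_1^2)$. We have $\operatorname{rank}(X_l)\le\min(d_l,r_l)$ and $\phi_{G_l}(s)\le2d_{\rm eff}(\Gamma_l)+d_{l-1}\log3$. The other log determinant is at most $2d_{\rm eff}(\Gamma_l)$.

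For (b), let $X_l=P_lW_l$, where $P_l$ projects onto the top $\rho_l$ eigenvectors of $W_l\Gamma_lW_l^\top$. The sum in the hypothesis is at most $(\frac18+\frac19)\varepsilon^2/C_1^2$. Bound each eigenvalue of $I+sG_l$ by $2+s\|\Gamma_l\|_{\rm op}$. $\square$

### D.4 Proof of Theorem 4

**Compression.** The balls $\mathbb B(\mathcal I,\varepsilon)$ are sublevel sets of quadratic polynomials on $\mathbb R^p$, so their VC dimension is $v\le(p+1)^2$. The $\epsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989) gives, for every integer $k\ge1$, a set of at most $Cvk2^k$ points meeting every ball of $\pi_\star$-mass at least $2^{-k}$. Encode $k$ and an index in this set, using $O(k+\log p)$ bits. Theorem 2(b) supplies a suitable $k\lesssim d_\star+\Lambda$.

Conversely, by Kraft's inequality, any prefix code yields a prior that gives each codeword mass at least $2^{-\text{length}}$. Apply Theorem 2(a).

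**Privacy.** Put $\varepsilon_0=C_1\varepsilon$ and $\mathbb B_0=\mathbb B(\mathcal I,\varepsilon_0)$. Let ${\rm err}(W')$ count the triples $(z,x,y)$ with $|z^\top W'x-y|>100\varepsilon_0$. Draw the output from the law proportional to
$$e^{-\alpha\,{\rm err}(W')/2}\,d\pi_\star(W').$$
Replacing one triple changes the count by at most one, so this learner is $\alpha$-private.

For $W'\in\mathbb B_0$, Chebyshev's inequality bounds the error probability per triple by $10^{-4}$. With probability at least $0.95$, the $\pi_\star$-average of ${\rm err}$ over $\mathbb B_0$ is therefore at most $n/500$. On this event, Jensen's inequality bounds the normalizer below by $\pi_\star(\mathbb B_0)e^{-\alpha n/1000}$.

The variable $\zeta=z^\top(W'-W)x$ satisfies $\mathbb E\zeta^4\le9(\mathbb E\zeta^2)^2$. If $\|W'-W\|_{B,G}>200\varepsilon_0$, the Paley–Zygmund inequality gives error probability at least $1/16$. The expected unnormalized mass of such $W'$ is at most $e^{-\alpha n/48}$. The learner's failure probability is thus at most
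$$0.05+e^{-\alpha n/60}/\pi_\star(\mathbb B_0).$$
Theorem 2(b) gives the stated sample size.

For the converse, let $\pi$ be the learner's output law on a fixed dataset of $n$ zero triples. Replacing the triples one at a time shows that, on any dataset, the output lands in any given ball with probability at most $e^{\alpha n}$ times its $\pi$-mass. Averaging over orientations and applying Theorem 2(a) yields $\frac12\le e^{\alpha n-d_\star/1440}$. $\square$
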